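\documentclass[12pt]{article}
\usepackage{natbib}
\usepackage{amsmath,amsthm,amssymb}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\DeclareMathOperator{\Var}{Var}

\begin{document}
\begin{center}
{\Large\bf How Much Can One More Observation Help\\ in a Log-Concave Location Family?}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\vspace{.5cm}\centerline{Summary}
We bound the speed at which confidence intervals and risks can decrease with the sample size when the parameter is the location of a known log-concave density on the line. At every level, the least length $W_n$ of a fixed-length confidence interval satisfies $(n+1)W_{n+1}\ge nW_n$. For the Pitman estimator $t_n$, the ratio $\Var(t_n)/\Var(t_{n+1})$, known to be at least $1+1/n$, is at most $1+2/n+O(n^{-3/2}\log n)$, uniformly in the density. The minimax mean length at level $1-\alpha$ is at least $(1-\alpha)/n$ times its value for one observation. The exponential distribution gives equality in the first bound, shows that the constant $2$ in the second is optimal, and shows that the third is sharp up to the factor $1-\alpha$.\\
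\noindent{\it Key words:} Confidence intervals; Log-concavity; Pitman estimator; Sample size

\section{Introduction and Lemmas}
\cite{KM} proved that several classical confidence intervals become shorter on average when an observation is added. Their starting point was an inequality of \cite{KYBM} for the Pitman estimator $t_n$ of a location parameter,
\begin{equation}\label{eq:KYBM}
n\Var(t_n)\ge (n+1)\Var(t_{n+1}).
\end{equation}
Such results guarantee a gain from the new observation. To see how far they can be strengthened, one needs to know how large the gain can be.

The one-parameter models in \cite{KM} have a common feature. After logarithmic transformations, the gamma scale, normal variance, Pareto and uniform scale problems all become location problems with a log-concave density. We therefore assume that
$$X_i=\theta+Z_i,\qquad i=1,\ldots,n,\quad \theta\in\mathbb R,$$
where the $Z_i$ are independent with a known log-concave density $f$ and distribution function $F$. For a scale parameter, this means that lengths are measured on the logarithmic scale. The uniform scale family then corresponds, up to reflection, to the exponential density, which is the extreme case in what follows.

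Theorem \ref{th:fixed} says that one more observation multiplies the least length of a fixed-length interval by at least $n/(n+1)$. Theorem \ref{th:mean} bounds the mean length of arbitrary confidence sets in terms of the length for one observation. Theorem \ref{th:risk} is a converse to \eqref{eq:KYBM}. The two together give, for $n\ge2$ and an absolute constant $C$,
\begin{equation}\label{eq:two}
1\le n\left(\frac{\Var(t_n)}{\Var(t_{n+1})}-1\right)\le 2+\frac{C\log n}{\sqrt n}.
\end{equation}
The middle term equals $1$ for the normal density and $2+1/n$ for the exponential one. No smoothness is assumed, and the Fisher information may be infinite.

The closest earlier result is the spread inequality of \cite{Klaassen}, which bounds from below the quantile differences of an equivariant estimator. For absolutely continuous log-concave $f$ it implies $\Var(t_n)\ge\Var(t_1)/n^2$, so this comparison with a single observation is not claimed as new. Finite-sample bounds based on two-point testing (see \cite{CV}, \cite{WG}) concern the order of magnitude of the error. Related inequalities for the entropy of differences of log-concave vectors are in \cite{GERS}. As far as we know, none of these works bounds the ratio of risks or lengths at consecutive sample sizes with the right constant. For risks, the new step is Lemma \ref{lem:delete}.

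We use the following standard facts. Log-concavity is preserved by products, convolutions and integration over some of the variables \citep{Prekopa}. In particular, $F$ and $1-F$ are log-concave. The family $f(x-\theta)$ has monotone likelihood ratio. For a log-concave density $q$ with distribution function $Q$, the function
$$I_q(u)=q(Q^{-1}(u)),\qquad 0<u<1,$$
is positive and concave \citep{Bobkov}. We extend it to $[0,1]$ by continuity, and $Q^{-1}(0)$, $Q^{-1}(1)$ denote the endpoints of the support. Finally, if $Z$ has a log-concave density $q$ with mean $0$ and variance $1$, then (\cite{LV}, Lemmas 5.5 and 5.7)
\begin{equation}\label{eq:LV}
\sup q\le1,\qquad P(|Z|\ge x)\le e^{1-x},\quad x>0.
\end{equation}

Write $p_\theta(x)=\prod_i f(x_i-\theta)$ for a vector $x$ of any dimension. A test is a measurable function with values in $[0,1]$.

\begin{lem}\label{lem:shift}
Let $\varphi$ be a test on $\mathbb R^k$ and $c=F^{-1}(1-E_0\varphi)$. Then $E_\theta\varphi\le 1-F(c-k\theta)$ for $\theta\ge0$, and the reverse inequality holds for $\theta\le0$.
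\end{lem}
\begin{proof}
For $\theta\ge0$ put $G_\theta(s)=1-F(F^{-1}(1-s)-\theta)$. By the Neyman--Pearson lemma, this is the largest power at $\theta$ of a test of level $s$ based on one observation. Hence $G_\theta$ is concave and nondecreasing. The formula also gives $G_\theta\circ G_\eta=G_{\theta+\eta}$.

Let $\psi(x_1)=E\varphi(x_1,Z_2,\ldots,Z_k)$. By induction on $k$ and Jensen's inequality,
$$E_\theta\varphi\le E_\theta G_{(k-1)\theta}(\psi(X_1))\le G_{(k-1)\theta}(E_\theta\psi)\le G_{(k-1)\theta}(G_\theta(E_0\varphi))=G_{k\theta}(E_0\varphi).$$
For $\theta\le0$, apply this to the density $f(-x)$ and the test $1-\varphi(-x)$.
\end{proof}
The same composition of power functions is used in differential privacy; see \cite{AD}.

Let $Y=(X_2-X_1,\ldots,X_n-X_1)$. The conditional density $q_Y(z)$ of $Z_1$ given $Y$ is proportional to $f(z)\prod_j f(z+Y_j)$ and so is log-concave. Denote its distribution function by $Q_Y$, and put $I_Y=I_{q_Y}$. The next lemma is a conditional form of Klaassen's inequality for log-concave densities.

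\begin{lem}\label{lem:spread}
For any measurable function $u(Y)$ with values in $[0,1]$,
$$E\,I_Y(u(Y))\le n\,I_f(Eu(Y)).$$
\end{lem}
\begin{proof}
Suppose first that $0<u<1$, and put $\bar u=Eu(Y)$. Apply Lemma \ref{lem:shift} to the indicator of $\{X_1>Q_Y^{-1}(u(Y))\}$. For $\theta>0$ it gives
$$E\left[u(Y)-Q_Y\bigl(Q_Y^{-1}(u(Y))-\theta\bigr)\right]\le \bar u-F\bigl(F^{-1}(\bar u)-n\theta\bigr).$$
Divide by $\theta$, let $\theta\downarrow0$ and use Fatou's lemma. In the general case, replace $u$ by $\varepsilon+(1-2\varepsilon)u$ and use Fatou's lemma again as $\varepsilon\downarrow0$.
\end{proof}

For $d\ge0$ and $\lambda>0$ set
$$g_n(d,\lambda)=\int_{\mathbb R^n}\min(p_0,\lambda p_d)\,dx=\min_\varphi\{E_0\varphi+\lambda E_d(1-\varphi)\}.$$

\begin{lem}\label{lem:overlap}
$g_{n+1}\bigl(nd/(n+1),\lambda\bigr)\ge g_n(d,\lambda)$.
\end{lem}
\begin{proof}
The function $\min\{p_0(x),\lambda p_0(x-v)\}$ is log-concave in $(x,v)\in\mathbb R^{n+1}\times\mathbb R^{n+1}$. Its integral $g(v)$ over $x$ is therefore log-concave. At each of the $n+1$ vectors obtained by permuting $(d,\ldots,d,0)$, the value of $g$ is $g_n(d,\lambda)$. The average of these vectors has all coordinates equal to $nd/(n+1)$.
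\end{proof}
Averaging over permutations in this way goes back to \cite{Mudholkar}.

The last lemma concerns the loss $\rho(\theta-t)$ of an estimate $t$, where
\begin{equation}\label{eq:loss}
\rho(s)=\begin{cases}w_+s^r,&s\ge0,\\ w_-|s|^r,&s<0,\end{cases}\qquad r\ge1,\quad w_+,w_->0.
\end{equation}
Regard a test $\varphi$ as the probability of deciding that $\theta>0$. For $0<h\le\infty$, its integrated error is
$$b_h(\varphi)=\int_0^h\rho'(\theta)E_\theta(1-\varphi)\,d\theta+\int_{-h}^0|\rho'(\theta)|E_\theta\varphi\,d\theta .$$
Let $B_n(h)$ be the minimum of $b_h$ over tests on $\mathbb R^n$. By pointwise minimization, it is attained by the indicator of $\{H>0\}$, where
\begin{equation}\label{eq:H}
H(x)=\int_{-h}^h\rho'(\theta)p_\theta(x)\,d\theta .
\end{equation}

\begin{lem}\label{lem:delete}
If $\eta=2h\sup f<1$, then
$$B_n(h)\le\left(1+\frac{r}{n+1}\cdot\frac{1+\eta}{1-\eta}\right)B_{n+1}(h).$$
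\end{lem}
\begin{proof}
We remove one observation from the best test and bound the resulting loss by the contribution of that observation to the slope of the power function.

{\it Reduction.} Convolve $f$ with the $N(0,\varepsilon)$ density, multiply by $e^{-\varepsilon x^2}$ and normalize. The resulting densities $f_\varepsilon$ converge to $f$ in $L^1$ as $\varepsilon\downarrow0$, and $\limsup_{\varepsilon\downarrow0}\sup f_\varepsilon\le\sup f$. Replacing $f$ by $f_\varepsilon$ changes $B_k(h)$ by at most $k(\rho(h)+\rho(-h))\|f_\varepsilon-f\|_1$. We may thus assume that $f$ is smooth and positive, with $(\log f)''\le-2\varepsilon$.

{\it The best test on $n+1$ observations.} Let $\varphi$ be the indicator of $\{H(x,y)>0\}$, where $x\in\mathbb R^n$ and $y\in\mathbb R$. As a function of $y$, the ratio $f(y-\theta)/f(y)$ increases strictly from $0$ to $\infty$ if $\theta>0$, and decreases strictly from $\infty$ to $0$ if $\theta<0$. Hence $H(x,y)/f(y)$ increases strictly and continuously from $-\infty$ to $\infty$. So $\varphi$ is the indicator of $\{y>c(x)\}$, where
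\begin{equation}\label{eq:root}
\int_{-h}^h\rho'(\theta)p_\theta(x)f(c(x)-\theta)\,d\theta=0 .
\end{equation}
Give the observations separate locations $\theta_1,\ldots,\theta_{n+1}$ for a moment. The derivative of the power of $\varphi$ in $\theta_{n+1}$ is
$$\int f(c(x)-\theta_{n+1})\prod_{j\le n}f(x_j-\theta_j)\,dx,$$
which is jointly continuous in the locations. Since $\varphi$ is symmetric, all $n+1$ partial derivatives are continuous, and they coincide when the locations are equal. Thus $\Pi(\theta)=E_\theta\varphi$ satisfies
\begin{equation}\label{eq:slope}
\Pi'(\theta)=(n+1)\int p_\theta(x)f(c(x)-\theta)\,dx .
\end{equation}

{\it A test on $n$ observations.} Fix $x$ and put $c=c(x)$, $u_1=F(c-h)$, $u_2=F(c+h)$. Then $u_2-u_1\le\eta$. For $u\in[0,1]$ define
$$A_u(z)=\frac{F(z)-u}{f(z)},\qquad\text{so that}\qquad A_u'=1-(F-u)\frac{f'}{f^2}.$$
Log-concavity of $1-F$ and $F$ gives $-1/(1-F)\le f'/f^2\le1/F$. Therefore, on $[c-h,c+h]$,
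$$A_{u_1}'\le1+\frac{F-u_1}{1-F}\le\frac{1-u_1}{1-u_2},\qquad
A_{u_2}'\le1+\frac{u_2-F}{F}\le\frac{u_2}{u_1}.$$
The smaller of the two bounds does not exceed
$$\frac{(1-u_1)+u_2}{(1-u_2)+u_1}\le\kappa:=\frac{1+\eta}{1-\eta}.$$
Let $u=u(x)\in\{u_1,u_2\}$ be the value with the smaller bound, taking $u_1$ in case of a tie. Since $\rho'(\theta)$ has the sign of $\theta$,
\begin{equation}\label{eq:A}
\rho'(\theta)\{A_u(c)-A_u(c-\theta)\}\le\kappa\,\theta\rho'(\theta)=\kappa r\rho(\theta),\qquad 0<|\theta|\le h.
\end{equation}
Define the randomized test $\psi(x)=1-u(x)$ on $\mathbb R^n$.

{\it Comparison of the two tests.} Using \eqref{eq:root} for each $x$, and then \eqref{eq:A} and \eqref{eq:slope}, we obtain
\begin{align*}
b_h(\psi)-b_h(\varphi)&=\int\!\!\int_{-h}^h\rho'(\theta)\{u-F(c-\theta)\}\,p_\theta(x)\,d\theta\,dx\\
&=\int\!\!\int_{-h}^h\rho'(\theta)\{A_u(c)-A_u(c-\theta)\}f(c-\theta)\,p_\theta(x)\,d\theta\,dx\\
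&\le\frac{\kappa r}{n+1}\int_{-h}^h\rho(\theta)\Pi'(\theta)\,d\theta .
\end{align*}
Integration by parts on each side of $0$ shows that the last integral equals
$$b_h(\varphi)-\rho(h)(1-\Pi(h))-\rho(-h)\Pi(-h),$$
which is at most $b_h(\varphi)=B_{n+1}(h)$. Since $B_n(h)\le b_h(\psi)$, the lemma follows.
\end{proof}

\section{Lower Bounds for Lengths and Risks}
\subsection{Confidence Intervals of Fixed Length}
Fix $0<\alpha<1$. Let $W_n$ be the infimum of all $d>0$ for which some interval $[T,T+d]$ covers $\theta$ with probability at least $1-\alpha$ for every $\theta$. Here $T$ is any, possibly randomized, statistic of $n$ observations. Clearly $W_{n+1}\le W_n$.

\begin{thm}\label{th:fixed}
For every log-concave $f$, every $\alpha\in(0,1)$ and every $n\ge1$,
$$W_{n+1}\ge\frac{n}{n+1}\,W_n .$$
For the exponential density, equality holds for all $n$ and $\alpha$.
\end{thm}
\begin{proof}
We show that a length $d>0$ is attainable if and only if $g_n(d,1)\le\alpha$. This link between fixed-length intervals and two-point tests is classical (cf.\ \cite{Huber}).

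Suppose that $[T,T+d]$ has level $1-\alpha$. Take $d'>d$ and $\theta_j=jd'$. Then
$$P_{\theta_j}(T>\theta_j)+P_{\theta_{j+1}}(T+d<\theta_{j+1})\ge P_{\theta_j}(T>\theta_j)+P_{\theta_{j+1}}(T\le\theta_j)\ge g_n(d',1).$$
Summing over $j=1,\ldots,K$ gives $(K+1)\alpha\ge Kg_n(d',1)$. Let $K\to\infty$ and $d'\downarrow d$. Since $g_n$ is continuous, $g_n(d,1)\le\alpha$.

Conversely, for $x$ with $\int p_\theta(x)\,d\theta>0$, put $T(x)=\inf\{\theta:p_\theta(x)>p_{\theta+d}(x)\}$. Then $p_\theta\le p_{\theta+d}$ for $\theta<T$ and, by log-concavity in $\theta$, $p_\theta\ge p_{\theta+d}$ for $\theta>T$. The statistic $T$ is equivariant, and it is finite because the likelihood is integrable. Moreover,
$$\int_{\theta\notin[T,T+d]}p_\theta(x)\,d\theta=\int\min\{p_\theta(x),p_{\theta+d}(x)\}\,d\theta .$$
Put $x=(0,y)$ and integrate over $y\in\mathbb R^{n-1}$. The left side becomes the probability that $[T,T+d]$ misses the parameter, and the right side becomes $g_n(d,1)$.

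By Lemma \ref{lem:overlap}, if $d$ is attainable with $n+1$ observations, then $(n+1)d/n$ is attainable with $n$. This proves the inequality. For $f(x)=e^{-x}$, $x>0$, one has $g_n(d,1)=e^{-nd}$ and $W_n=n^{-1}\log(1/\alpha)$.
\end{proof}
In particular, halving $W_n$ requires at least doubling the sample size.

The same bound holds for the standard intervals with prescribed tails. Let $S_n$ be the sum of a sample from the gamma distribution with known shape $a$ and unknown scale $\beta$, and let $\gamma_{s;u}$ be the $u$-quantile of $Gamma(s,1)$. For $\alpha_1,\alpha_2>0$ with $\alpha_1+\alpha_2<1$, the interval $(S_n/\gamma_{na;1-\alpha_2},\,S_n/\gamma_{na;\alpha_1})$ has logarithmic length $D_n=\log(\gamma_{na;1-\alpha_2}/\gamma_{na;\alpha_1})$.

\begin{cor}
For all $a>0$ and $n\ge1$, $D_{n+1}/D_n\ge n/(n+1)$. The ratio tends to $n/(n+1)$ as $a\to0$.
\end{cor}
\begin{proof}
The logarithms of the observations have location $\log\beta$ and error density $\exp(az-e^z)/\Gamma(a)$, which is log-concave. Consider the test of $\beta=1$ against $\log\beta=D_{n+1}$ that rejects when $S_{n+1}>\gamma_{(n+1)a;1-\alpha_2}$. Its error probabilities are $\alpha_2$ and $\alpha_1$. With $d=(n+1)D_{n+1}/n$, Lemma \ref{lem:overlap} gives $g_n(d,\lambda)\le\alpha_2+\lambda\alpha_1$ for all $\lambda>0$.

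Rejecting when $S_n>\gamma_{na;1-\alpha_2}$ is a likelihood ratio test of $\beta=1$ against $\beta=e^d$. So for some $\lambda>0$,
$$g_n(d,\lambda)=\alpha_2+\lambda P_{\beta=1}(S_n\le e^{-d}\gamma_{na;1-\alpha_2}).$$
The last probability is therefore at most $\alpha_1$, that is, $d\ge D_n$.

If $S\sim Gamma(s,1)$, then $S^s$ converges in distribution to $U(0,1)$ as $s\to0$. Hence $naD_n\to\log((1-\alpha_2)/\alpha_1)$ as $a\to0$, for every $n$.
\end{proof}
The corollary also covers the interval for a normal variance, with $a=1/2$ and the degrees of freedom in place of $n$.

\subsection{Mean Length of Confidence Sets}
Let $\alpha_1,\alpha_2>0$ and $\alpha_1+\alpha_2=\alpha<1$. The interval of \cite{Pitman},
$$\left(X_1-Q_Y^{-1}(1-\alpha_2),\ X_1-Q_Y^{-1}(\alpha_1)\right),$$
has level $1-\alpha$ conditionally on $Y$. Denote its mean length by $L_n$. Further, let
$$L_n^*=\inf_{\mathcal C}\,\sup_\theta E_\theta|\mathcal C|,$$
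where $|\cdot|$ is Lebesgue measure and the infimum is over all, possibly randomized, confidence sets $\mathcal C$ of level $1-\alpha$ based on $n$ observations.

\begin{thm}\label{th:mean}
For every log-concave $f$ and every $n\ge1$,
$$L_n\ge\frac{L_1}{n}\qquad\text{and}\qquad L_n^*\ge(1-\alpha)\frac{L_1^*}{n}.$$
For the exponential density, $L_n=L_1/n$ and $L_n^*\le L_1^*/n$.
\end{thm}
\begin{proof}
By Jensen's inequality and Lemma \ref{lem:spread},
$$L_n=\int_{\alpha_1}^{1-\alpha_2}E\frac{1}{I_Y(u)}\,du\ge\int_{\alpha_1}^{1-\alpha_2}\frac{du}{nI_f(u)}=\frac{L_1}{n}.$$

For the second bound we first pass to an equivariant procedure by the usual Hunt--Stein averaging. Let $\chi(x,\theta)$ be the probability, jointly measurable in $(x,\theta)$, that a confidence set of level $1-\alpha$ includes $\theta$ when $x$ is observed. Suppose that its mean length is at most $L$ for all parameter values. With $\mathbf 1=(1,\ldots,1)$, put
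$$\chi_K(z)=\frac1{2K}\int_{-K}^K\chi(z+\theta\mathbf 1,\theta)\,d\theta .$$
Then $E\chi_K(Z)\ge1-\alpha$, where $Z=(Z_1,\ldots,Z_n)$. For every $S>0$,
$$\int_{-S}^SE\chi_K(Z+s\mathbf 1)\,ds=\frac1{2K}\int_{-K}^K\int_{-S}^SE_{\theta+s}\chi(X,\theta)\,ds\,d\theta\le\frac{K+S}{K}L .$$
A weak-$*$ limit point $\chi_\infty$ in $L^\infty(\mathbb R^n)$, as $K\to\infty$, is thus a test with
\begin{equation}\label{eq:HS}
E\chi_\infty(Z)\ge1-\alpha,\qquad E\int\chi_\infty(Z+s\mathbf 1)\,ds\le L .
\end{equation}

For a log-concave density $q$ and $0\le v\le1$, define
$$J_q(v)=\max_{0\le u\le1-v}\min\{I_q(u),I_q(u+v)\},\qquad \Lambda_q(v)=\int_0^v\frac{ds}{J_q(s)}.$$
Since $I_q$ is concave, $J_q$ is its decreasing rearrangement. The substitution $z=Q^{-1}(u)$ then shows that any test $\psi$ on $\mathbb R$ with $\int\psi q=v$ satisfies $\int\psi\ge\Lambda_q(v)$, with equality for the indicator of a suitable interval. Write $J_Y$ and $\Lambda_Y$ when $q=q_Y$.

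Let $v(Y)\in[0,1]$ be measurable, and let $u(Y)$ be the smallest maximizer in the definition of $J_Y(v(Y))$. Lemma \ref{lem:spread}, applied to $u$ and to $u+v$, gives
\begin{equation}\label{eq:J}
EJ_Y(v(Y))\le n\min\{I_f(Eu),I_f(Eu+Ev)\}\le nJ_f(Ev).
\end{equation}

Now take $v=v(Y)=E(\chi_\infty(Z)\mid Y)$ and $\bar v=Ev\ge1-\alpha$. By \eqref{eq:HS}, the Cauchy--Schwarz inequality, and \eqref{eq:J} applied to $sv$,
\begin{align}
L\ge E\Lambda_Y(v)=\int_0^1E\frac{v}{J_Y(sv)}\,ds
&\ge\int_0^1\frac{(E\sqrt v)^2}{EJ_Y(sv)}\,ds\notag\\
&\ge\frac{(E\sqrt v)^2}{\bar v}\cdot\frac{\Lambda_f(\bar v)}{n}.\label{eq:CS}
\end{align}
For $n=1$, $v$ is constant and $L\ge\Lambda_f(1-\alpha)$. This value is attained by an interval, so $L_1^*=\Lambda_f(1-\alpha)$. For any $n$, the inequality $\sqrt v\ge v$ turns \eqref{eq:CS} into $L\ge\bar v\Lambda_f(\bar v)/n\ge(1-\alpha)L_1^*/n$.

For $f(x)=e^{-x}$, $x>0$, the density $q_Y$ is a shifted exponential with rate $n$. Hence $L_n=L_1/n$. Also $L_n^*\le W_n=n^{-1}\log(1/\alpha)=L_1^*/n$.
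\end{proof}

\subsection{Risk of the Pitman Estimator}
For the loss \eqref{eq:loss}, the Pitman estimator $t_n(x)$ is the minimizer in $t$ of
\begin{equation}\label{eq:post}
\int\rho(\theta-t)p_\theta(x)\,d\theta .
\end{equation}
Its risk $R_n=E_\theta\rho(\theta-t_n)$ does not depend on $\theta$. It is the least risk of an equivariant estimator, so $R_{n+1}\le R_n$. For $\rho(s)=s^2$ one has $R_n=\Var(t_n)$.

\begin{thm}\label{th:risk}
Let $\rho$ be given by \eqref{eq:loss}. There is a constant $C$, depending only on $r$ and $w_+/w_-$, such that for every log-concave $f$ and every $n\ge2$,
\begin{equation}\label{eq:step}
\frac{R_n}{R_{n+1}}\le1+\frac rn+\frac{C\log n}{n^{3/2}} .
\end{equation}
Moreover, for all positive integers $k$ and $n$,
\begin{equation}\label{eq:block}
R_{kn}\ge k^{-r}R_n .
\end{equation}
For the exponential density $R_n=R_1/n^r$. Thus \eqref{eq:block} is sharp, and the coefficient $r$ in \eqref{eq:step} cannot be reduced.
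\end{thm}
\begin{proof}
Whenever the likelihood has positive integral, \eqref{eq:post} is a differentiable convex function of $t$ with a unique minimizer. Its derivative at $0$ is $-H(x)$, with $h=\infty$ in \eqref{eq:H}. Hence $\{t_n>0\}=\{H>0\}$, and by equivariance
$$B_n(\infty)=\int_0^\infty\rho'(\theta)P_0(-t_n\ge\theta)\,d\theta+\int_{-\infty}^0|\rho'(\theta)|P_0(-t_n<\theta)\,d\theta=R_n .$$

To prove \eqref{eq:block}, we replace tests by threshold tests of the same size, as in \cite{Lehmann}. Let $\varphi$ attain $B_{kn}(\infty)$, and divide the observations into $n$ blocks of size $k$. With the other blocks held fixed, $\varphi$ is a test on the first block. Let $c$ be its threshold from Lemma \ref{lem:shift}; it depends on the other blocks. Replace the first block by one independent observation $X'$ with density $f(x-k\theta)$, and replace the test by the indicator of $\{X'>c\}$. By Lemma \ref{lem:shift}, the error probability does not increase at any $\theta$.

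Doing this for each block in turn produces a test $\psi$ on $\mathbb R^n$ with $E_{k\theta}\psi\ge E_\theta\varphi$ for $\theta>0$ and $E_{k\theta}\psi\le E_\theta\varphi$ for $\theta<0$. By the homogeneity of $\rho$,
$$R_n\le b_\infty(\psi)\le k^rb_\infty(\varphi)=k^rR_{kn}.$$

We turn to \eqref{eq:step}. The ratio of risks does not change when $f$ is shifted or rescaled, so assume that $EZ_1=0$ and $\Var(Z_1)=1$. Below, $C_1,C_2,C_3$ depend only on $r$ and $w_+/w_-$. Put
$$h=\frac{2(r+4)\log n}{\sqrt n}.$$
By \eqref{eq:block}, $R_{n+1}\ge R_{2n}\ge2^{-r}R_n$. The finitely many $n\ge2$ with $h>1/4$ are therefore covered by enlarging $C$, and we may assume that $h\le1/4$.

By \eqref{eq:LV}, Lemma \ref{lem:delete} applies with $\eta\le2h\le1/2$, so that $(1+\eta)/(1-\eta)\le1+8h$. Since $B_{n+1}(h)\le B_{n+1}(\infty)$,
\begin{equation}\label{eq:local}
B_n(h)\le\left(1+\frac{r(1+8h)}{n+1}\right)R_{n+1}.
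\end{equation}

It remains to remove the truncation. Let $\psi$ attain $B_n(h)$. Define $\widetilde\psi$ to be $1$ if the sample mean $\overline X_n$ exceeds $h/2$, to be $0$ if $\overline X_n<-h/2$, and to be $\psi$ otherwise. Let $U=-2\overline Z_n$. Then
\begin{align*}
E_\theta(1-\widetilde\psi)&\le E_\theta(1-\psi)+P(U\ge h),&&0<\theta\le h,\\
E_\theta(1-\widetilde\psi)&\le P(\theta+\overline Z_n\le h/2)\le P(U\ge\theta),&&\theta>h,
\end{align*}
and symmetric bounds hold for $\theta<0$. Integrating against $|\rho'|$ gives
\begin{equation}\label{eq:tail}
R_n\le b_\infty(\widetilde\psi)\le B_n(h)+E[\rho(U);\,|U|\ge h].
\end{equation}

The variable $\sqrt n\,\overline Z_n$ is log-concave with mean $0$ and variance $1$. By \eqref{eq:LV}, its moment of order $2r$ is bounded in terms of $r$, and $P(|U|\ge h)\le e\,n^{-r-4}$. The Cauchy--Schwarz inequality yields
$$E[\rho(U);\,|U|\ge h]\le C_1w_+n^{-r-2}.$$
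On the other hand, $f\le1$ implies
$$R_1\ge\min(w_+,w_-)\int_{-1/2}^{1/2}|s|^r\,ds .$$
So \eqref{eq:block} gives $R_{n+1}\ge R_1/(n+1)^r\ge w_+n^{-r}/C_2$. The last term in \eqref{eq:tail} is therefore at most $C_3n^{-2}R_{n+1}$. Together with \eqref{eq:local}, this proves \eqref{eq:step}.

For the exponential density, $q_Y$ is a shift of the density of $Z_1/n$, whence $R_n=R_1/n^r$.
\end{proof}

Taking $\rho(s)=s^2$ gives \eqref{eq:two}. The remainders in \eqref{eq:step} are summable and $1+r/n\le(1+1/n)^r$. Multiplying the inequalities gives the following.

\begin{cor}\label{cor:almost}
There is a constant $C'$, depending only on $r$ and $w_+/w_-$, such that for every log-concave $f$ and all $N\ge n\ge2$,
$$N^rR_N\ge\exp\left(-\frac{C'\log n}{\sqrt n}\right)n^rR_n .$$
\end{cor}

Theorem \ref{th:risk} also applies to intervals. The interval score of $(l,m)$ is $m-l$ plus $2/\alpha$ times the distance from $\theta$ to the interval (see \cite{GR}). It is the sum of two losses of the form \eqref{eq:loss} with $r=1$, one for each endpoint. The corresponding Pitman estimators are the endpoints of the equal-tailed Pitman interval. Hence the mean score of that interval satisfies \eqref{eq:step} and \eqref{eq:block} with $r=1$ and with $C$ depending only on $\alpha$.

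\subsection{Miscellaneous Examples}
The following examples show the limits of the above results.

\medskip\noindent
{\it Example 1. Unimodality cannot replace log-concavity.} Let $f(x)=ax^{a-1}$ on $(0,1)$, with $0<a<1$. Then $P(\min_iZ_i>x)\le\exp(-nx^a)$ for $x>0$. Procedures based on the smallest observation give $L_n^*\le W_n=O(n^{-1/a})$ and $R_n=O(n^{-r/a})$. Thus Theorems \ref{th:fixed}--\ref{th:risk} all fail for every $a<1$, while the density with $a=1$ is log-concave. \hfill$\square$

\medskip\noindent
{\it Example 2. Scale parameters require the logarithmic scale.} For $U(0,\beta)$, the standard interval has ordinary mean length $\beta\,n(\alpha^{-1/n}-1)/(n+1)$; see Example 2 of \cite{KM}. The ratio of its values at $n+1$ and $n$ tends to $0$ as $\alpha\to0$. Its logarithmic length is $n^{-1}\log(1/\alpha)$, which is the case of equality in Theorem \ref{th:fixed}. \hfill$\square$

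\medskip\noindent
{\it Example 3. The factor $1-\alpha$ in Theorem \ref{th:mean} cannot be omitted at all levels.} Let $f$ be uniform on $(0,1)$ and $\delta=1-\alpha$, so that $L_1^*=\delta$. The interval $[\max(X_1,X_2)-1,\min(X_1,X_2)]$ always contains $\theta$, and its length has density $2s$ on $(0,1)$. Report this interval when its length is at most $\sqrt\delta$, and the empty set otherwise. The level is $\delta$ and the mean length is $\frac23\delta^{3/2}$. Hence $L_2^*<L_1^*/2$ for $\delta<9/16$. \hfill$\square$

\medskip\noindent
{\it Example 4. Theorem \ref{th:fixed} does not extend to the mean length of Pitman intervals at all levels.} Let $f(x)=e^{-|x|}/2$, $\alpha_1=\alpha_2$ and $\delta=1-\alpha$. For $n=2$ one has $\sup q_Y=1/(1+|Y|)$ and $E|Y|=3/2$. Thus $L_2\ge5\delta/2$.

For $n=3$, write the two spacings of the ordered sample as $-\log\xi$ and $-\log\zeta$, and put $M=2-\frac23(\xi+\zeta)$. Given the spacings, the middle error has density $e^{-|z|}/M$ on $[\log\zeta,-\log\xi]$, continued by exponential tails of rate $3$. The pair $(\xi,\zeta)$ has density $3M/4$ on the unit square. The conditional masses on the two sides of $0$ are $(1-2\xi/3)/M$ and $(1-2\zeta/3)/M$. It follows that $I_Y(1/2)=(1-|\xi-\zeta|/3)/M$, and so
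$$E\frac1{I_Y(1/2)}\le\frac34\int_0^1\!\!\int_0^1M^2\left(1+\frac{|\xi-\zeta|}2\right)d\xi\,d\zeta=\frac34\left(\frac{50}{27}+\frac{41}{135}\right)=\frac{97}{60}.$$
By concavity, $I_Y(u)\ge(1-\delta)I_Y(1/2)$ for $|u-1/2|\le\delta/2$. Therefore
$$3L_3\le\frac{97\,\delta}{20(1-\delta)}<5\delta\le2L_2\qquad\text{for }\delta<0.03 .$$
\hfill$\square$

\section{An Open Problem}
We have not been able to remove the remainder in Corollary \ref{cor:almost}. Is it true that
\begin{equation}\label{eq:open}
(n+1)^2\Var(t_{n+1})\ge n^2\Var(t_n)
\end{equation}
for every log-concave $f$ and every $n$? Theorem \ref{th:risk} proves this for $n=1$, and in general up to a factor $1+O(n^{-3/2}\log n)$. Inequality \eqref{eq:open} would be the exact counterpart of \eqref{eq:KYBM}, with the exponential distribution in place of the normal. By Example 4, it cannot be obtained by comparing all mean conditional quantile differences at sizes $n$ and $n+1$.

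\end{document}
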